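# A Direct Proof of the Oracle Property of Adaptive Dantzig Selectors for Censored Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Dicker and Zhao showed that an adaptive Dantzig selector applied to Buckley-James imputed responses selects the true model and, after refitting, has the oracle property. Their proof combines a uniform linearization of the Nelson-Aalen estimator, weak convergence of stochastic integrals and linear programming duality. This paper gives a proof that needs none of these tools. The imputation error is bounded by subtracting two scalar recursions, and selection consistency follows from a single exchange step. The initial estimator may be any $\sqrt n$-consistent estimator, and the rate conditions on the weights are unchanged. No condition is placed on the tail of the censoring distribution.

KEY WORDS: Adaptive Dantzig selector; Buckley-James imputation; Mean residual life; Oracle property; Sign consistency.

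RUNNING TITLE: Oracle Property of the Censored Dantzig Selector

## 1 Introduction

Studies relating gene expression to survival must choose a few predictors from many, using outcomes that are only partly observed. A common standard for a selection method is the oracle property (Fan and Li, 2001; Zou, 2006). It asks that the method find the true model and estimate its coefficients as well as if that model had been given.

The Dantzig selector (Candès and Tao, 2007) suits censored linear regression because it requires only an estimating equation. Following work of Dicker and Lin (2009) on complete data, Li, Dicker and Zhao (2010), henceforth LDZ, combined an adaptive Dantzig selector with the imputation of Buckley and James (1979). Their main theorem is that this procedure is selection consistent and has the oracle property. It consists of their Propositions 5 and 6 and Corollaries 1 and 2, and it is the result announced in the journal version (Li et al., 2014). All references to LDZ use the 2010 numbering.

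The difficulty is that the imputed responses are discontinuous functions of an initial estimator computed from the same data. LDZ linearize the estimated survival function uniformly in the regression parameter, using the empirical process arguments of Lai and Ying (1988) and Ying (1993). They integrate this expansion by means of the martingale central limit theorem, a Skorohod representation and a theorem of Kurtz and Protter (1991). They then verify a primal-dual pair, and treat other possible solutions by a perturbation argument. One-step imputation has also been studied by Jin et al. (2006) and Johnson (2009). We know of no simpler proof of the theorem in the literature.

The proof given here rests on two observations. First, only the order of the Buckley-James estimating function matters, so no expansion is needed. That function is a weighted sum of the terms of a scalar recursion over the failures. Moving the parameter changes the recursion only through nearly tied residuals, and these can be counted in expectation. Second, any coefficient on an irrelevant covariate can be traded for cheaper coefficients on the relevant ones, which handles all solutions at once. The only probabilistic tools are first and second moments of counting process martingales and Doob's inequality.

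Several ingredients have precedents. The recursion is a form of Efron's (1967) redistribution to the right. It is closely related to Ritov's (1990) representation of the Buckley-James function as a weighted log-rank statistic; see also Satten et al. (2026). Subtracting two recursions is a discrete Duhamel identity (Gill and Johansen, 1990), and running martingales up to the largest observation follows Gill (1983). The inequality behind the exchange step is a weighted version of Tropp's (2004) exact recovery condition.

Section 2 describes the model and Section 3 states the results. Section 4 discusses their scope, including the separate finite-sample bound of LDZ. The conditions and all proofs are in the Appendix.

## 2 The Censored Linear Model and Buckley-James Imputation

Let

$$Y_i=\mathbf X_i'\boldsymbol\beta_0+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\boldsymbol\beta_0\in\mathbf R^p$ is fixed. The errors are iid with distribution $F$, survival function $S=1-F$ and arbitrary mean. We observe $\mathbf X_i$, $Y_i^*=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. The true model is $A=\{j:\beta_{0j}\neq0\}$, with complement $\bar A$.

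Put $e_i(\boldsymbol\beta)=Y_i^*-\mathbf X_i'\boldsymbol\beta$ and $\tau(\boldsymbol\beta)=\max_ie_i(\boldsymbol\beta)$. The Nelson-Aalen survival estimate and the imputed responses are

$$\hat S(t,\boldsymbol\beta)=\exp\Big[-\sum_{i}\frac{\delta_iI\{e_i(\boldsymbol\beta)\le t\}}{\#\{l:e_l(\boldsymbol\beta)\ge e_i(\boldsymbol\beta)\}}\Big],$$

$$\hat Y_i(\boldsymbol\beta)=Y_i^*+(1-\delta_i)\int_{e_i(\boldsymbol\beta)}^{\tau(\boldsymbol\beta)}\frac{\hat S(t,\boldsymbol\beta)}{\hat S\{e_i(\boldsymbol\beta),\boldsymbol\beta\}}\,dt. \tag{2}$$

LDZ write the upper limit as $\infty$. Since $\hat S$ never reaches zero, we read their integral with the usual convention that the remaining mass is placed at the largest residual. With $\mathbf P_n=\mathbf I_n-\mathbf 1\mathbf 1'/n$, the Buckley-James estimating function is

$$U(\boldsymbol\beta)=\mathbf X'\mathbf P_n\{\hat{\mathbf Y}(\boldsymbol\beta)-\mathbf X\boldsymbol\beta\}. \tag{3}$$

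We write $\mathbf Q=\mathbf X'\mathbf P_n\mathbf X$. Index sets used as subscripts denote subvectors and submatrices, and $\mathrm{sgn}(0)=0$.

## 3 Large Sample Properties of the Adaptive Dantzig Selector

Let $\hat{\boldsymbol\beta}^{(0)}$ be an initial estimator and $\hat{\mathbf Y}=\hat{\mathbf Y}(\hat{\boldsymbol\beta}^{(0)})$. Let $\gamma,w_1,\dots,w_p$ be positive and possibly data dependent, and put $\mathbf W=\mathrm{diag}(w_1,\dots,w_p)$. The adaptive Dantzig selector solves

$$\begin{array}{ll}\text{minimize}&\|\mathbf W\boldsymbol\beta\|_1\\ \text{subject to}&|\mathbf X_{\cdot j}'\mathbf P_n(\hat{\mathbf Y}-\mathbf X\boldsymbol\beta)|\le\gamma w_j,\quad j=1,\dots,p.\end{array} \tag{4}$$

### 3.1 Bounding the Imputed Score

**Proposition 1** *Under Conditions 1–3 of Appendix A.0, for every $K>0$,*

$$\sup_{\|\boldsymbol\beta-\boldsymbol\beta_0\|_1\le K/\sqrt n}\|U(\boldsymbol\beta)\|_\infty=O_P(\sqrt n).$$

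Hence every $\sqrt n$-consistent initial estimator gives

$$\mathbf z:=\mathbf X'\mathbf P_n(\hat{\mathbf Y}-\mathbf X\boldsymbol\beta_0)=U(\hat{\boldsymbol\beta}^{(0)})+\mathbf Q(\hat{\boldsymbol\beta}^{(0)}-\boldsymbol\beta_0)=O_P(\sqrt n). \tag{5}$$

Censoring enters the analysis of (4) only through (5), which takes the place of Lemma 1 and Proposition 3 of LDZ. If $\hat{\boldsymbol\beta}^{(0)}$ is a $\sqrt n$-consistent root of $U$, as LDZ suggest, then (5) is immediate and the whole proof reduces to Appendices A.4 and A.5. Proposition 1 is what permits an arbitrary initial estimator.

### 3.2 Selection Consistency and the Oracle Property

**Proposition 2** *(consistency of model selection) Assume Conditions 1–4, $\hat{\boldsymbol\beta}^{(0)}=\boldsymbol\beta_0+O_P(n^{-1/2})$, and*

$$\gamma w_j=O_P(\sqrt n)\ \text{ for } j\in A,\qquad \gamma w_j/\sqrt n\xrightarrow{P}\infty\ \text{ for } j\notin A. \tag{6}$$

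*Then the following hold with probability tending to 1.*

*(i) Every solution of (4) has the same sign vector as $\boldsymbol\beta_0$, and hence has support $A$.*

*(ii) Define $\hat{\boldsymbol\mu}_{\bar A}=\hat{\boldsymbol\beta}_{\bar A}=\mathbf 0$ and*

$$\hat{\boldsymbol\mu}_A=\mathbf W_A\mathbf Q_{AA}^{-1}\mathbf W_A\,\mathrm{sgn}(\boldsymbol\beta_{0A}),\qquad \hat{\boldsymbol\beta}_A=\mathbf Q_{AA}^{-1}\{\mathbf X_A'\mathbf P_n\hat{\mathbf Y}-\gamma\mathbf W_A\,\mathrm{sgn}(\hat{\boldsymbol\mu}_A)\}. \tag{7}$$

*Then $\hat{\boldsymbol\beta}$ solves (4), and $\hat{\boldsymbol\mu}$ is a corresponding dual vector. That is, with $\mathbf Z=\mathbf P_n\mathbf X\mathbf W^{-1}$,*

$$\|\mathbf Z'\mathbf Z\hat{\boldsymbol\mu}\|_\infty\le1,\quad \hat{\boldsymbol\mu}'\mathbf Z'\mathbf Z\mathbf W\hat{\boldsymbol\beta}=\|\mathbf W\hat{\boldsymbol\beta}\|_1,\quad \hat{\boldsymbol\mu}'\mathbf Z'(\hat{\mathbf Y}-\mathbf Z\mathbf W\hat{\boldsymbol\beta})=\gamma\|\hat{\boldsymbol\mu}\|_1. \tag{8}$$

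This contains Proposition 5 and Corollary 1 of LDZ. We include (8) because the dual vector is part of their statement. Our proof of optimality does not use it.

Let $T$ be the support of a solution of (4). The *intermediate estimator* $\hat{\boldsymbol\beta}^{(0,T)}$ is the Buckley-James estimate using the covariates in $T$, extended by zeros. The *oracle estimator* $\hat{\boldsymbol\beta}^{(0,A)}$ is defined by the same rule with $A$ in place of $T$. The *two-iteration estimator* $\hat{\boldsymbol\beta}^*$ solves (4) with $\mathbf X_T$ and $\hat{\mathbf Y}(\hat{\boldsymbol\beta}^{(0,T)})$ in place of $\mathbf X$ and $\hat{\mathbf Y}$, and is also extended by zeros. Since $U$ is discontinuous, we allow approximate roots and require only that $U_A(\hat{\boldsymbol\beta}^{(0,A)})=o_P(\sqrt n)$.

**Proposition 3** *(equivalence to the oracle) Under the assumptions of Proposition 2,*

$$P\big(\hat{\boldsymbol\beta}^{(0,T)}=\hat{\boldsymbol\beta}^{(0,A)}\big)\to1.$$

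*If also $\gamma w_j=o_P(\sqrt n)$ for $j\in A$, then $P(\hat{\boldsymbol\beta}^*_{\bar A}=\mathbf 0)\to1$ and $\hat{\boldsymbol\beta}^*-\hat{\boldsymbol\beta}^{(0,A)}=o_P(n^{-1/2})$.*

**Corollary 1** *(oracle property) Suppose in addition that the oracle estimator has its usual limit $N(0,\boldsymbol\Sigma_A)$, stated in Condition 5. Under the respective assumptions of Proposition 3, $\hat{\boldsymbol\beta}^{(0,T)}$ and $\hat{\boldsymbol\beta}^*$ have support $A$ with probability tending to 1, and*

$$\sqrt n(\hat{\boldsymbol\beta}^{(0,T)}_A-\boldsymbol\beta_{0A})\xrightarrow{d}N(0,\boldsymbol\Sigma_A),\qquad \sqrt n(\hat{\boldsymbol\beta}^*_A-\boldsymbol\beta_{0A})\xrightarrow{d}N(0,\boldsymbol\Sigma_A).$$

Together these give Proposition 6 and Corollary 2 of LDZ.

## 4 Discussion

Three points about scope deserve comment. First, the proof needs fewer assumptions than the original. LDZ assume a continuously differentiable hazard. Their Appendix A.4 also uses $\int dF/\Gamma^{(0)}<\infty$, where $\Gamma^{(0)}$ is the limiting survival function of the residual censoring times. This integral is infinite whenever follow-up is bounded above and the errors are not. We use neither assumption.

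Second, the limit law of the oracle estimator is an input here, exactly as in LDZ. They take it from Theorem 4 of Lai and Ying (1991), whose estimator is modified in the upper tail. It describes the unpenalized fit with $A$ known, and we do not reprove it. Propositions 1–3 do not depend on it.

Third, Proposition 2 of LDZ is a separate error bound for the non-adaptive selector with growing $p$. It plays no part in the oracle theorem. We do not prove it, because it is false with the printed constants, as the following example shows.

Let $n$ be a power of 2, let $p\to\infty$ as slowly as desired, and let $\mathbf X$ be 8 times $p$ nonconstant columns of the Sylvester-Hadamard matrix. Take standard normal errors, $\boldsymbol\beta_0=(1,0,\dots,0)'$, $C_i$ uniform on $[n,n+1]$, and $\gamma=\sqrt{2n\log p}$. The information matrix of LDZ is then $64\mathbf I+o(1)$. Their bound therefore asserts that $64n\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_2\le\{6+o(1)\}\gamma$ with probability tending to 1. However, with probability tending to 1 nothing is censored, and the entries of $\mathbf X'\boldsymbol\epsilon$ are independent $N(0,64n)$ variables. Every feasible $\boldsymbol\beta$ then satisfies

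$$64n\|\boldsymbol\beta-\boldsymbol\beta_0\|_2\ge\|\mathbf X'\boldsymbol\epsilon\|_\infty-\gamma=\{7+o_P(1)\}\gamma.$$

We leave open whether a rescaled version of that bound holds under censoring.

## References

Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika* **66**, 429–436.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Dicker, L. and Lin, X. (2009). Variable selection using the Dantzig selector: asymptotic theory and extensions. Manuscript, as cited by Li et al. (2010).

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* **4**, 831–853.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Ass.* **96**, 1348–1360.

Gill, R. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49–58.

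Gill, R. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18**, 1501–1555.

Jin, Z., Lin, D. and Ying, Z. (2006). On least-squares regression with censored data. *Biometrika* **93**, 147–161.

Johnson, B. (2009). On lasso for censored data. *Electron. J. Statist.* **3**, 485–506.

Kurtz, T. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* **19**, 1035–1070.

Lai, T. and Ying, Z. (1988). Stochastic integrals of empirical-type processes with applications to censored regression. *J. Multivariate Anal.* **27**, 334–358.

Lai, T. and Ying, Z. (1991). Large sample theory of a modified Buckley-James estimator for regression analysis with censored data. *Ann. Statist.* **19**, 1370–1402.

Li, Y., Dicker, L. and Zhao, S. D. (2010). A new class of Dantzig selectors for censored linear regression models. Harvard University Biostatistics Working Paper 102.

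Li, Y., Dicker, L. and Zhao, S. D. (2014). The Dantzig selector for censored linear regression models. *Statist. Sinica* **24**, 251–268.

Ritov, Y. (1990). Estimation in a linear regression model with censored data. *Ann. Statist.* **18**, 303–328.

Satten, G., Li, M., Zhao, N. and Strawderman, R. (2026). R-estimation with right-censored data. arXiv:2601.06685.

Tropp, J. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* **50**, 2231–2242.

Ying, Z. (1993). A large sample study of rank estimation for censored regression data. *Ann. Statist.* **21**, 76–99.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Ass.* **101**, 1418–1429.

## Appendix

### A.0: Regularity Conditions and Notation

1. The dimension $p$ is fixed and $|X_{ij}|\le B$. Given the covariates, $\epsilon_1,\dots,\epsilon_n,C_1,\dots,C_n$ are independent and $\epsilon_i\sim F$.

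2. $F$ has finite variance $\sigma^2$ and an absolutely continuous density $f$ with finite Fisher information $\mathcal I=\int\dot f^2/f$. A dot denotes a derivative.

3. Given the covariates, the $C_i$ have densities bounded by a common constant.

4. $\mathbf Q/n$ converges in probability to a positive definite matrix.

5. (Corollary 1 only.) $\sqrt n(\hat{\boldsymbol\beta}_A^{(0,A)}-\boldsymbol\beta_{0A})\xrightarrow{d}N(0,\boldsymbol\Sigma_A)$, where $\boldsymbol\Sigma_A=\boldsymbol\Omega_A^{-1}\boldsymbol\Lambda_A\boldsymbol\Omega_A^{-1}$ is the Lai-Ying covariance matrix given by (32) and (33) of LDZ. Its form plays no role below.

Apart from finite variance, Conditions 1–3 are contained in the setting and conditions of Ying (1993), which LDZ assume. LDZ use finite variance in their Appendix A.6, state Condition 4 in their Proposition 5, and invoke Condition 5 in their Appendix A.8.

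In A.1–A.3 we condition on the covariates. No constant depends on them, so the bounds also hold unconditionally. The symbol $\lesssim$ means inequality up to a constant free of $n$.

Fix a coordinate $j$ and put $x_i=(X_{ij}-\bar X_j)/(2B)$, so that $|x_i|\le1$ and $\sum_ix_i=0$. The residuals $e_i=e_i(\boldsymbol\beta_0)$ are almost surely distinct. Let $t_1<\dots<t_d$ be the uncensored ones, belonging to subjects $i_1,\dots,i_d$, and put $t_{d+1}=\tau=\max_ie_i$. The risk set $\mathcal R(t)=\{i:e_i\ge t\}$ has size $R(t)$, and $\bar x(t)$ is the average of the $x_i$ over it. At $t=t_k$ we write $\mathcal R_k$, $R_k$ and $\bar x_k$.

On $\{S>0\}$, which almost surely contains $(-\infty,\tau]$, define the hazard $\lambda=f/S$ and the mean residual life $m(t)=\int_t^\infty S(u)\,du/S(t)$. Then $\dot m=\lambda m-1$. We also have the classical bound $\int m^2f\le\sigma^2$, because

$$S(t)\,\mathrm{var}(\epsilon\mid\epsilon>t)=2\int_t^\infty(u-t)S(u)\,du-m(t)^2S(t)$$

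is nonnegative, tends to $\sigma^2$ as $t\to-\infty$, and has derivative $-m^2f$.

In the natural filtration of the residuals, each subject at risk fails with intensity $\lambda$. Since $ER(t)\le nS(t)$ and the $R_k$ are distinct positive integers,

$$E\sum_km(t_k)^2=E\int_{-\infty}^\tau m^2\lambda R\,dt\le n\sigma^2,\qquad E\int_{-\infty}^\tau\frac{\lambda}{R}\,dt=E\sum_kR_k^{-2}\le2. \tag{9}$$

The second bound says that the martingale $L(t)=\sum_{t_k\le t}R_k^{-1}+\log S(t\wedge\tau)$ has variance at most 2. By Doob's inequality, $L^*=\sup_t|L(t)|=O_P(1)$.

### A.1: Lemma 1 and Its Proof

The first lemma bounds a recursion defined at the true parameter.

**Lemma 1** *Let $V_0=0$ and*

$$V_k=(1-1/R_k)V_{k-1}+\bar x_k-x_{i_k},\qquad k=1,\dots,d. \tag{10}$$

*Then $\sum_k(t_{k+1}-t_k)V_k$ and $\max_km(t_k)|V_{k-1}|$ are $O_P(\sqrt n)$.*

Proof: For $t\le\tau$, let $V(t)=V_k$, where $k$ is the number of failures up to and including $t$. Put

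$$J=mV,\qquad M(t)=J(t)+\int_{-\infty}^tV(u)\,du,\qquad \Phi=n+M^2+J^2.$$

The two quantities in the lemma are $M(\tau)-J(\tau)$ and $\max_k|J(t_k-)|$. It therefore suffices to show that $\sup\Phi=O_P(n)$.

Between failures, $dM=\lambda J\,dt$ because $\dot m=\lambda m-1$. If subject $i$ fails, $M$ and $J$ both jump by $m(\bar x-x_i)-J_-/R$. Summed over the risk set, these possible jumps give $-J_-$, and their squares give at most $Rm^2+J_-^2/R$. Thus $M$ is a local martingale with $d\langle M\rangle\le\lambda(Rm^2+J^2/R)\,dt$. As $\Phi\ge\max(n,J^2)$, (9) yields

$$E\int_{-\infty}^\tau\frac{d\langle M\rangle}{\Phi_-}\le\sigma^2+2.$$

Since $dJ=dM-V\,dt$, we have $d\Phi=2(M_-+J_-)\,dM+2(\Delta M)^2-2mV^2dt$. Dropping the last term and using the concavity of the logarithm,

$$\log\frac{\Phi(t)}n\le\int_{-\infty}^t\frac{d\Phi}{\Phi_-}\le2\int_{-\infty}^t\frac{M_-+J_-}{\Phi_-}\,dM+2\sum_{t_k\le t}\frac{\{\Delta M(t_k)\}^2}{\Phi(t_k-)}.$$

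The sum is increasing in $t$ and has mean at most $\sigma^2+2$. The last integral is a martingale with variance at most $2(\sigma^2+2)$, because $(M+J)^2\le2\Phi$. By the inequalities of Markov and Doob, both are $O_P(1)$ uniformly in $t$. □

### A.2: Lemma 2 and Its Proof

The second lemma counts nearly tied residuals.

**Lemma 2** *Let $h$ be a constant multiple of $n^{-1/2}$, and let $\mathcal C_k=\{l\ne i_k:|e_l-t_k|\le2h\}$. Let $D_k$ be the number of censored subjects in $\mathcal C_k$, and put $\rho_k=\sum_{l\in\mathcal C_k}R(e_l)^{-2}$. Then*

$$E\sum_km(t_k)D_k/R_k=O(\sqrt n),\qquad E\sum_k\rho_k=O(1).$$

Proof: Put $G(t)=n^{-1}\sum_iP(C_i-\mathbf X_i'\boldsymbol\beta_0>t)$ and $H=1+ER=1+nSG$. The expected number of failures in $dt$ is $nfG\,dt$, and the expected number of residuals in $du$ is $|dH(u)|$.

The Cauchy-Schwarz inequality gives $f(t)\le\int_t^\infty|\dot f|\le\{\mathcal IS(t)\}^{1/2}$, so $\sqrt S$ is Lipschitz. By Condition 3, $G$ is Lipschitz, and hence so is $\sqrt S\,G$. Therefore, whenever $|t-u|\le2h$,

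$$nS(u)\lesssim1+nS(t),\qquad \sqrt n\,f(t)G(t)\lesssim1+\sqrt{nS(u)}\,G(u)\lesssim H(u)^{1/2}. \tag{11}$$

Both sums in the lemma run over pairs consisting of a failing subject $i$ and a neighbor $l$. For a fixed pair, let $N(u)$ count the other $n-2$ subjects at risk at $u$. This is a sum of independent indicators. It is independent of the pair and has mean at least $H(u)-3$. Hence

$$E\{1+N(u)\}^{-2}\le2E\int_0^1y(1-y)^{N(u)}dy\le2\int_0^1ye^{-yEN(u)}dy\le\frac{2e^3}{H(u)^2}, \tag{12}$$

and $E\{1+N(u)\}^{-1}\lesssim1/H(u)$ by Jensen's inequality. At the residual of either member of the pair, $R\ge1+N$.

For the first sum, condition on subject $i$ failing at $t$. By Condition 3, subject $l$ is censored within $2h$ of $t$ with probability $\lesssim hS(t-2h)$. Using (11), (12) and $(1+nS)G\le H$,

$$E\sum_k\frac{m(t_k)D_k}{R_k}\lesssim\int m\,\frac{h(1+nS)}{H}\,nfG\,dt\le nh\int mf\le nh\sigma.$$

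For the second sum, condition on $e_l=u$. By (11), the expected number of other subjects failing within $2h$ of $u$ is $\lesssim H(u)^{1/2}$. Hence (12) gives

$$E\sum_k\rho_k\lesssim\int H^{-3/2}\,|dH|\le\int_1^\infty y^{-3/2}dy=2.\qquad\square$$

### A.3: Proof of Proposition 1

Take any $\boldsymbol\beta$ with $\|\boldsymbol\beta-\boldsymbol\beta_0\|_1\le K/\sqrt n$. We bound $|U_j(\boldsymbol\beta)|$ by a random variable of order $\sqrt n$ that does not depend on $\boldsymbol\beta$.

Put $h=BK/\sqrt n$ and $\tilde e_i=e_i(\boldsymbol\beta)$, so that $|\tilde e_i-e_i|\le h$. Let $\tilde t_1\le\dots\le\tilde t_d$ be the ordered uncensored $\tilde e_i$, and let $\tilde t_{d+1}=\max_i\tilde e_i$. Order statistics move no more than the data, so $|\tilde t_k-t_k|\le h$ for all $k\le d+1$.

*Step 1: Risk sets.* Keeping the failing subjects in their original order, define

$$\tilde{\mathcal R}_k=\{i_k,\dots,i_d\}\cup\{i:\delta_i=0,\ \tilde e_i\ge\tilde t_k\}.$$

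Let $\tilde R_k$ be its size and $\tilde x_k$ the average of the $x_i$ over it. The $\tilde R_k$ are distinct positive integers, and $\tilde{\mathcal R}_k$ differs from $\mathcal R_k$ only in censored members of $\mathcal C_k$. It follows that

$$|\tilde x_k-\bar x_k|\le2D_k/R_k,\qquad|1/\tilde R_k-1/R_k|\le2\rho_k. \tag{13}$$

For the first bound, note that $x_i-\tilde x_k$ sums to zero over $\tilde{\mathcal R}_k$ and to $R_k(\bar x_k-\tilde x_k)$ over $\mathcal R_k$. For the second, the ranks $R(e_l)$ with $l\in\mathcal C_k\cup\{i_k\}$ fill an integer interval $[a,b]$ containing both $R_k$ and $\tilde R_k$. Moreover,

$$\frac1a-\frac1b=\sum_{r=a+1}^b\frac1{r(r-1)}\le2\sum_{r=a+1}^br^{-2}\le2\rho_k.$$

Now $\hat S(t,\boldsymbol\beta)=\prod_{\tilde t_k\le t}q_k$, where $q_k=\exp(-1/r_k)$ and $r_k=\#\{i:\tilde e_i\ge\tilde t_k\}$. The difference $r_k-\tilde R_k$ counts the $l<k$ with $\tilde t_l=\tilde t_k$. Almost surely this is at most $p$ for all $\boldsymbol\beta$. Indeed, a tie among $p+2$ residuals would put the corresponding $Y_i^*$, which have a joint density, in a fixed subspace of dimension at most $p+1$. Thus

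$$|1-q_k-1/\tilde R_k|\le(p+1)/\tilde R_k^2. \tag{14}$$

Put $\theta_k=|1-q_k-1/R_k|$. By (13), (14) and Lemma 2,

$$\sum_k\theta_k\le\Theta:=2(p+1)+2\sum_k\rho_k=O_P(1). \tag{15}$$

*Step 2: The score as a recursion.* For $k=0,\dots,d$, define

$$a_{ik}=\prod_{l\le k:\ \tilde t_l>\tilde e_i}q_l\quad\text{if }\delta_i=0,\qquad a_{ik}=I(k<l)\quad\text{if }i=i_l.$$

We claim that every imputed residual $\hat Y_i(\boldsymbol\beta)-\mathbf X_i'\boldsymbol\beta$ lies within $h$ of

$$t_1+\sum_{k=1}^d(t_{k+1}-t_k)a_{ik}.$$

For an uncensored subject, this expression equals $e_i$. For a censored subject, (2) shows that the imputed residual is the same expression with $\tilde t_k$ in place of $t_k$. Since $1=a_{i0}\ge\dots\ge a_{id}\ge0$, the expression is a convex combination of the $t_k$, and the claim follows.

Put $\tilde V_k=\sum_ix_ia_{ik}$. As $\sum_ix_i=0$, we have $\tilde V_0=0$ and

$$\Big|\frac{U_j(\boldsymbol\beta)}{2B}-\sum_k(t_{k+1}-t_k)\tilde V_k\Big|\le nh. \tag{16}$$

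Outside $\tilde{\mathcal R}_k$ we have $a_{ik}=q_ka_{i,k-1}$. Inside it, $a_{i,k-1}=1$ and $a_{ik}=I(i\ne i_k)$. Therefore

$$\tilde V_k=q_k\tilde V_{k-1}+(1-q_k)\tilde R_k\tilde x_k-x_{i_k}. \tag{17}$$

*Step 3: Subtraction.* The term $x_{i_k}$ cancels when (10) is subtracted from (17). This leaves $\tilde V_k-V_k=q_k(\tilde V_{k-1}-V_{k-1})+\eta_k$, where

$$\eta_k=(q_k-1+1/R_k)V_{k-1}+(1-q_k)\tilde R_k\tilde x_k-\bar x_k.$$

By (13) and (14), $|\eta_k|\le\theta_k|V_{k-1}|+(p+1)/\tilde R_k+2D_k/R_k$. Solving the recursion gives

$$\sum_k(t_{k+1}-t_k)(\tilde V_k-V_k)=\sum_k\tilde m_k\eta_k,\qquad\tilde m_k=\int_{t_k}^\tau\prod_{l:\ t_k<t_l\le u}q_l\,du. \tag{18}$$

Since $q_l\le1-1/R_l+\theta_l\le\exp(\theta_l-1/R_l)$, the product is at most $e^{\Theta+2L^*}S(u)/S(t_k)$. Hence $\tilde m_k\le e^{\Theta+2L^*}m(t_k)$. By (15) and the Cauchy-Schwarz inequality, the sum in (18) is bounded in absolute value by

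$$e^{\Theta+2L^*}\Big[\Theta\max_km(t_k)|V_{k-1}|+(p+1)\Big\{2\sum_km(t_k)^2\Big\}^{1/2}+2\sum_k\frac{m(t_k)D_k}{R_k}\Big].$$

This bound does not involve $\boldsymbol\beta$. The leading factor is $O_P(1)$. The three terms in brackets are $O_P(\sqrt n)$ by Lemma 1, (9) and Lemma 2, respectively. Finally, $\sum_k(t_{k+1}-t_k)V_k=O_P(\sqrt n)$ by Lemma 1, so (16) completes the proof. □

### A.4: Proof of Proposition 2

Write $\mathbf s(\boldsymbol\beta)=\mathbf z-\mathbf Q(\boldsymbol\beta-\boldsymbol\beta_0)$, so that the constraints in (4) read $|s_j(\boldsymbol\beta)|\le\gamma w_j$. We work on the event that $\mathbf Q_{AA}$ is invertible, whose probability tends to 1.

Let $\mathcal B$ be the set of vectors that vanish outside $A$ and satisfy the constraints indexed by $A$. It is parametrized by

$$\boldsymbol\beta_A=\boldsymbol\beta_{0A}+\mathbf Q_{AA}^{-1}(\mathbf z_A-\mathbf s_A),\qquad|s_j|\le\gamma w_j\quad(j\in A). \tag{19}$$

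By (5), (6) and Condition 4, $\boldsymbol\beta-\boldsymbol\beta_0=O_P(n^{-1/2})$ and $\mathbf s(\boldsymbol\beta)=O_P(\sqrt n)$ uniformly on $\mathcal B$. Also $w_k/w_j\xrightarrow{P}0$ for $k\in A$ and $j\notin A$. Hence, with probability tending to 1,

(a) every point of $\mathcal B$ is feasible for (4) and has the sign vector of $\boldsymbol\beta_0$;

(b) $\|\mathbf W_A\mathbf Q_{AA}^{-1}\mathbf Q_{Aj}\|_1<w_j$ for every $j\notin A$.

Assume (a) and (b). Given a feasible $\boldsymbol\beta$, define $\boldsymbol\beta^\circ$ by

$$\boldsymbol\beta^\circ_A=\boldsymbol\beta_A+\mathbf Q_{AA}^{-1}\mathbf Q_{A\bar A}\boldsymbol\beta_{\bar A},\qquad\boldsymbol\beta^\circ_{\bar A}=\mathbf 0.$$

This exchange leaves $\mathbf s_A$ unchanged, so $\boldsymbol\beta^\circ$ lies in $\mathcal B$ and is feasible by (a). By (b) and the triangle inequality, $\|\mathbf W\boldsymbol\beta^\circ\|_1<\|\mathbf W\boldsymbol\beta\|_1$ unless $\boldsymbol\beta_{\bar A}=\mathbf 0$. The solutions of (4) are therefore exactly the minimizers over $\mathcal B$, and (a) gives (i).

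On $\mathcal B$ the objective is $\mathrm{sgn}(\boldsymbol\beta_{0A})'\mathbf W_A\boldsymbol\beta_A$. By (19) this equals a constant minus $\sum_{j\in A}\hat\mu_js_j/w_j$. It is minimized at $s_j=\gamma w_j\,\mathrm{sgn}(\hat\mu_j)$, which gives (7) and the last identity in (8).

Finally, $\mathbf Z'\mathbf Z\hat{\boldsymbol\mu}=\mathbf W^{-1}\mathbf Q\mathbf W^{-1}\hat{\boldsymbol\mu}$ equals $\mathrm{sgn}(\boldsymbol\beta_{0A})$ on $A$. By (b), its other entries are less than 1 in absolute value. This gives the first two relations in (8). □

### A.5: Proofs of Proposition 3 and Corollary 1

By Proposition 2, $P(T=A)\to1$. On that event, $\hat{\boldsymbol\beta}^{(0,T)}=\hat{\boldsymbol\beta}^{(0,A)}$ and $\hat{\boldsymbol\beta}^*_{\bar A}=\mathbf 0$. The constraints defining $\hat{\boldsymbol\beta}^*$ then give

$$\big\|U_A(\hat{\boldsymbol\beta}^{(0,A)})-\mathbf Q_{AA}(\hat{\boldsymbol\beta}^*_A-\hat{\boldsymbol\beta}^{(0,A)}_A)\big\|_\infty\le\gamma\max_{j\in A}w_j.$$

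Under the additional rate condition, the right side is $o_P(\sqrt n)$. Since $U_A(\hat{\boldsymbol\beta}^{(0,A)})=o_P(\sqrt n)$ and $\mathbf Q_{AA}^{-1}=O_P(1/n)$, we obtain $\hat{\boldsymbol\beta}^*-\hat{\boldsymbol\beta}^{(0,A)}=o_P(n^{-1/2})$. This proves Proposition 3.

The limits in Corollary 1 follow from Slutsky's theorem. They imply that the coordinates in $A$ converge in probability to nonzero values, so both estimators have support $A$ with probability tending to 1. □
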